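# Large-Market Crowdsensing with Private Mobility and Hidden Routes: The Ratio $1-e^{-(1-1/e)}$ and Matching Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Budget-feasible crowdsensing auctions usually assume that the platform knows how each participant is likely to move. We remove this assumption. Each participant privately knows a set of routes, with their costs and their random, independent outcomes, and she chooses a route unobserved. The platform has a monotone submodular value and a hard budget, and it sees only the reports delivered. We study large markets, where one report is worth little compared with the optimum, and give two mechanisms that need no bids and no prior. Both approach a fraction $\rho=1-e^{-(1-1/e)}\approx0.468$ of the value of a fully informed adaptive planner. The first is sequential, has dominant strategies, and approaches $\rho$ under Poisson arrivals. The second lets all trips run at once and approaches $\rho$ at every Bayes–Nash equilibrium, for arbitrary independent types. Both guarantees are tight. No polynomial-time mechanism beats $\rho$ unless NP = RP, even if mobility is public, and no mechanism with simultaneous trips beats $\rho$, whatever its running time.

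**Index Terms**—Crowdsensing, Mobility, Budget Feasibility, Mechanism Design, Moral Hazard, Submodularity.

## 1 INTRODUCTION

A mobile crowdsensing platform buys measurements from people who are on the move. Whether a driver can take a measurement depends on where the traffic lets her be at the required time. Restuccia, Ferraro, Silvestri, Das and Lo Re [1] built this uncertainty into a budget-feasible auction, IncentMe. In their model a participant has a private cost and a known probability of visiting each sector at each time. The platform hires participants so as to maximize the expected value of the executed tasks.

**Motivations.** Those probabilities are computed from a destination that the participant types in herself, whereas the truthfulness theorem of [1] concerns only her cost. Suppose that winners are paid for being selected. Bob can then declare a trip through valuable sectors, win, and stay home. Alice may know a cheap detour through an uncovered sector, but she gains nothing by taking it. Mobility is thus both *private information* and a *hidden decision*. We ask how much of the optimum a platform can secure when it is treated that way.

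**Challenges.** Three obstacles arise.

- A participant's type is a list of costs and distributions, so monotone allocation with critical payments no longer applies.
- Rewards must depend on random outcomes, yet their sum may never exceed the budget.
- Private costs alone lose a factor $\gamma=1-1/e$ [4], and so does computation alone [15]. It is not evident how these losses combine, or whether hidden mobility adds a third.

**Novel Contributions.** We prove the following for monotone submodular values, risk-neutral participants and independent trip outcomes. All ratios are large-market limits, and $\rho=1-e^{-\gamma}$.

- **Limits (Theorem 1).** When participants have a choice of routes, the two losses compound. No polynomial-time mechanism has ratio above $\rho$ unless NP = RP, even if the routes are public and deterministic. For mechanisms with simultaneous trips, $\rho$ is an unconditional limit.
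- **Dominant strategies (Theorems 2–4).** The *Posted Reward Mechanism* (PRM) makes one offer per participant and receives each report before making the next offer. It runs in polynomial time. It has ratio $\rho$ for Poisson arrivals with an unknown type distribution. In random order, it has ratio $\rho$ for every population with one route per participant, and ratio $\gamma/(1+\gamma)\approx0.387$ for every population.
- **Simultaneous trips (Theorem 5).** The *Shared Reward Mechanism* (SRM) divides the budget after all trips are over, using one parallel round of value queries. It has ratio $\rho$ at every Bayes–Nash equilibrium. This holds for arbitrary independent types, and in particular for every fixed profile of types.

So $\rho$ is the exact threshold for polynomial-time mechanisms under Poisson arrivals, assuming NP ≠ RP. It is also the exact threshold for simultaneous mechanisms with independent types. In both settings, the worst-case ratio would be no better if the platform knew all routes and could observe which ones are taken.

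**Paper Organization.** Section 2 defines the model. Section 3 proves the limits and analyzes the two mechanisms. Section 4 compares guarantees, Section 5 reviews related work, and Section 6 concludes.

## 2 SYSTEM MODEL

A campaign has a budget $B>0$. Each participant interacts with the platform in three steps.

- The platform tells her how reports will be rewarded.
- She picks a route, or stays home.
- The platform receives her report and pays her.

### 2.1 Definitions

**Definition 1** *(Value).* Let $\Omega$ be a finite set of possible reports, including an empty report $\bot$. The value $f$ is defined on finite multisets of reports, with $f(\emptyset)=0$. Write $f(\omega\mid A)=f(A+\omega)-f(A)$. We assume $f(\bot\mid A)=0$ and
$$0\le f(\omega\mid A')\le f(\omega\mid A)\le1\qquad\text{whenever }A\subseteq A'.$$

The bound 1 fixes the unit of value and is known to the platform. The objective of [1] is the *coverage* case: a report is a set of executed tasks, and $f(A)$ is the weight of the union of the reports in $A$.

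**Definition 2** *(Routes and types).* A route $a$ has a cost $c(a)\ge0$ and a distribution $D_a$ over reports. Its expected marginal value is
$$m(a\mid A)=\mathbb E_{\omega\sim D_a}f(\omega\mid A).$$
A type is a finite set of routes. It always contains *staying home*, which costs 0 and yields $\bot$. A participant maximizes expected reward minus cost.

**Definition 3** *(Participants).* A *population* consists of $n$ participants with independent types, possibly drawn from different distributions. Deterministic types are allowed. In a *stream*, participants arrive during $[0,1]$ as a Poisson process of rate $n$, with i.i.d. types. All type distributions have finite support.

**Definition 4** *(Mechanism).* A mechanism may exchange messages with participants, and it pays them. Participation is voluntary. A mechanism is *budget-feasible* if its payments always sum to at most $B$. It is evaluated at a Bayes–Nash equilibrium, which covers truthful direct mechanisms as a special case. It is

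- *simultaneous* if all routes are chosen before any trip outcome is drawn;
- *bid-free* if, in addition, each participant chooses knowing only her type and a platform signal, the signals being independent of all types;
- *polynomial-time* if the mechanism and its equilibrium strategies can be run in randomized polynomial time.

**Mobility Assumptions and Remarks.** Given the routes, the reports of different participants are independent, as in the product formula of [1]. Reports cannot be forged, and arrival times cannot be manipulated. Individual rationality is meant in expectation over the trip, since a reward promised for an empty report could be collected from home. Our mechanisms know neither the types, nor their distributions, nor the routes taken.

## 3 MECHANISM DESIGN

We first state the problem and prove its limits. We then give two lemmas that both mechanisms use, and analyze PRM and SRM in turn. Throughout, $V$ is the value of all reports received and $M=\mathbb E V$.

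### 3.1 Hidden-Route Value Maximization

The benchmark is a *planner* who knows all types. It assigns routes one participant at a time, in any order, and sees each report before making the next assignment. The total cost of its routes must be at most $B$. Let $\mathrm{OPT}$ be the expected value of the best planner. This is at least the value of the best non-adaptive assignment, which is the benchmark of [1].

**Problem 1.** *Find the largest ratio achievable by budget-feasible mechanisms. A mechanism achieves ratio $r$ if, for some constant $K$, it has $M\ge r\cdot\mathrm{OPT}$ on every instance with $\mathrm{OPT}\ge K$.*

Our limits use the cost distribution of Anari, Goel and Nikzad [4]. It is given by $\Pr[c\le x]=1/(e(1-x))$ on $[0,\gamma]$, and its mean is $1-2/e$.

Fix $\eta>0$. Moving mass slightly upward gives a rational distribution $G$ on points $0\le g_1<\dots<g_J\le1$ and a rational number $\bar b$ such that
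$$(1-g_j)\Pr[c\le g_j]\le1/e\ \text{ for all }j,\qquad \mathbb E c<\bar b\le1-2/e+\eta.$$

Call an instance *$\eta$-hard* if $B=\bar bn$ and each participant has a single cost for all her routes other than staying home, drawn from $G$ independently of everything else. By the law of large numbers, the planner can afford everyone with probability $1-o(1)$ as $n\to\infty$.

**Lemma 1.** *On an $\eta$-hard instance, the number $H$ of participants who travel under a budget-feasible mechanism satisfies $\mathbb EH\le(\gamma+\eta)n$.*

*Proof.* Let $x_j$ and $y_j$ be the probability of travelling and the expected payment of a participant with cost $g_j$, averaged over participants. Put $x_{J+1}=y_{J+1}=0$.

A participant can opt out, or behave as she would with another cost. Hence $y_j-g_jx_j\ge y_i-g_jx_i$ for all $i\le J+1$. It follows that $x_j$ is non-increasing and that $y_j-y_{j+1}\ge g_j(x_j-x_{j+1})$. Summing,
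$$x_i-y_i\le\sum_{j\ge i}(1-g_j)(x_j-x_{j+1}).$$
Averaging over $G$ gives
$$\mathbb E[x-y]\le\sum_j\Pr[c\le g_j](1-g_j)(x_j-x_{j+1})\le1/e.$$
Therefore $\mathbb EH\le n/e+B\le(\gamma+\eta)n$. □

**Theorem 1.** *Fix $\delta>0$. The following hold already for coverage values, and even if the mechanism knows the type distributions.*

*(a) Unless NP = RP, no polynomial-time budget-feasible mechanism achieves ratio $\rho+\delta$, for streams or for populations. This is so even if all participants have the same public, deterministic routes.*

*(b) No simultaneous budget-feasible mechanism achieves ratio $\rho+\delta$ for populations, even if routes are public and observable.*

*(c) No bid-free budget-feasible mechanism achieves ratio $\rho+\delta$ for populations, even against a non-adaptive planner.*

*Proof.* Let $\eta=\delta/4$, where we may assume $\delta<1$.

(a) We use Feige's theorem [15] in the form stated in [16, Section 2]. For fixed $c_0,\eta>0$, given an integer $k$ and a family of subsets of $U$ of a common size $u$, it is NP-hard to distinguish two cases.

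- YES: some $k$ of the sets partition $U$.
- NO: any $H\le c_0k$ of the sets cover at most a fraction $1-(1-1/k)^H+\eta$ of $U$.

We may assume that $|U|=ku$ and that $k$ exceeds any given constant. Take $c_0=\ln(1/\eta)$. The NO bound then holds for every $H$, because it is at least 1 when $H>c_0k$.

Make each element of $U$ a task of weight $1/u$. Form an $\eta$-hard stream or population with $n=k$, in which every set is a deterministic route available to everyone.

In the YES case, $\mathrm{OPT}=(1-o(1))k$. A mechanism with ratio $\rho+\delta$ therefore has $M/k\ge\rho+\delta-o(1)$. In the NO case, Lemma 1 and Jensen's inequality give
$$M/k\le1-(1-1/k)^{(\gamma+\eta)k}+\eta\le\rho+2\eta+o(1).$$
Since $V/k\in[0,1]$, a constant number of simulated runs distinguishes the cases. Thus NP ⊆ BPP, which implies NP = RP.

(b), (c) Take $d^2$ tasks of unit weight, with $d\to\infty$, and an $\eta$-hard population.

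For (b), let $n=d^3$. Each participant has one route per task, which executes that task with probability $1/d$ and otherwise yields $\bot$. The planner always aims at an uncovered task, so $\mathrm{OPT}=(1-o(1))d^2$. In the mechanism, condition on the chosen routes.

For (c), let $n=d^2$ and split the tasks into $d$ blocks of size $d$. Each participant has an independent, uniformly random block, and she can execute any one task in it with certainty. The number of participants in a block concentrates around $d$, so a non-adaptive planner obtains $(1-o(1))d^2$. In the mechanism, condition on the platform's signals.

In both cases, after conditioning, the participants' reports are independent and participant $k$ executes task $j$ with some probability $q_{kj}\le1/d$. By Lemma 1, $\mathbb E\sum_{k,j}q_{kj}\le(\gamma+\eta)d^2$. For $0\le q\le1/d$ we have $1-q\ge(1-1/d)^{dq}$. Jensen's inequality now gives
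$$M\le\mathbb E\sum_j\Big(1-(1-1/d)^{d\sum_kq_{kj}}\Big)\le d^2\Big(1-(1-1/d)^{(\gamma+\eta)d}\Big).$$
This is at most $(\rho+\eta+o(1))d^2$. □

### 3.2 Submodularity and Random Shares

The next lemma replaces the adaptive planner by one random route per participant.

**Lemma 2.** *In a population, let $o_k$ be the route that the optimal planner gives to participant $k$. Put $c_k=\mathbb E\,c(o_k)$, and put $m_k(A)=\mathbb E\,m(o_k\mid A)$ for each fixed multiset $A$. Then $\sum_kc_k\le B$. Moreover, there are numbers $v_k\in[0,1]$ with sum $\mathrm{OPT}$ such that, for every $A$ and every set $T$ of participants,*
$$\sum_{k\in T}m_k(A)\ge\sum_{k\in T}v_k-f(A).\tag{1}$$
*In a stream, there is a random route $o$ of a random type, the type having the stream's distribution, such that $n\,\mathbb E\,c(o)\le B$ and $n\,\mathbb E\,m(o\mid A)\ge\mathrm{OPT}-f(A)$ for every $A$.*

*Proof.* Let $\omega_k^*$ be the report of $k$ under the planner. Her route is fixed before her report is drawn, so $\mathbb Ef(\omega_k^*\mid A)=m_k(A)$. By monotonicity and submodularity,
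$$f(A)+\sum_{k\in T}f(\omega^*_k\mid A)\ \ge\ f(\omega_k^*:k\in T)\ \ge\ \sum_{k\in T}f(\omega_k^*\mid\omega_1^*,\dots,\omega^*_{k-1}).$$
Take expectations, and let $v_k$ be the expectation of the $k$-th term on the right. The cost bound is the planner's budget constraint.

For a stream, give each type–route pair a probability equal to $1/n$ times the expected number of participants of that type who are assigned that route. Then argue in the same way with $T$ the set of all participants. □

A *random share* is a number $\alpha\in[0,\gamma]$ with density $1/(1-\alpha)$. The following lemma is our only tool for incentives. It uses no information about the routes.

**Lemma 3.** *Let $\pi\ge0$ be a function on the routes of a type. Let $a_\alpha$ maximize $\alpha\pi(a)-c(a)$, where $\alpha$ is a random share. Then for every route $o$ of that type,*
$$\mathbb E\big[(1-\alpha)\pi(a_\alpha)\big]\ge\max\{0,\ \gamma\pi(o)-c(o)\}.$$

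*Proof.* The function $U(\alpha)=\max_a(\alpha\pi(a)-c(a))$ is piecewise linear and non-negative, with $U(0)=0$. Outside finitely many points, $U'(\alpha)=\pi(a_\alpha)$. The expectation therefore equals $\int_0^\gamma\pi(a_\alpha)\,d\alpha=U(\gamma)$. □

We also need an identity. Suppose the reports $\omega_k$ carry distinct times $t_k\in[0,1]$. Let $A(t)$ consist of the non-empty reports with times before $t$, and put
$$F(t)=f(A(t)),\qquad \Delta_k=f(\omega_k\mid A(t_k)).$$
Then $F(t)=\sum_{t_k<t}\Delta_k$. For $h(t)=e^{\beta(t-1)}$ it follows that
$$\sum_kh(t_k)\Delta_k+\beta\int_0^1hF\,dt=V,\qquad\beta\int_0^1h\,dt=1-e^{-\beta}.\tag{2}$$

Both mechanisms have a parameter $L\ge4$.

### 3.3 Posted Reward Mechanism

PRM releases the budget into a wallet at a constant rate, and it makes rewards proportional to the wallet's balance. Rewards fall when spending is too fast and rise when it is too slow.

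In a stream, $t_k$ is the arrival time of participant $k$. In a population, the platform draws the times $t_k$ independently and uniformly from $[0,1]$.

---
**Algorithm 1** PRM

1. Start with balance $s=B/L$, and add money continuously at rate $b=(1-1/L)B$.
2. At time $t_k$, draw a fresh random share $\alpha_k$. Offer participant $k$ the reward $\alpha_k\,(s/L)\,f(\omega\mid A(t_k))$ for whichever report $\omega$ she delivers.
3. Receive her report and pay her from the wallet before making the next offer.

---

For coverage values, the offer is a map showing a price on each task that is still open.

**Example.** Let $s=400$, $L=100$ and $\alpha=0.5$, so that Alice earns 2 per unit of new value. The highway costs her 0.20 and surely yields new value 0.3, for a utility of 0.40. A detour costs 0.40 and yields new value 0.9 with probability one half, for a utility of 0.50. She takes the detour, without having described either route to the platform.

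### 3.4 Proof of Theoretical Properties

**Theorem 2.** *PRM is budget-feasible and makes no negative payments. Choosing a route of maximum expected utility under the offer is a dominant strategy, and it is individually rational.*

*Proof.* Each payment lies in $[0,s/L]$, so the balance stays positive. The wallet receives $B$ in total. A participant cannot affect her offer, and her utility depends only on that offer and her own route. Staying home gives utility 0. □

Participants may break ties by any fixed rule. Let $\mu(t)=L/s(t)$, where $s(t)$ is the balance just before time $t$. We read $\mu(t)$ as the current value of a unit of money. The next lemma says that, at this rate of exchange, the money spent is worth almost as much as the money released.

**Lemma 4.** *Let $h(t)=e^{\beta(t-1)}$ with $0\le\beta\le1$. In every run,*
$$b\int_0^1h\mu\,dt\le\sum_kh(t_k)\alpha_k\Delta_k+\frac V{L-1}+L\ln L+\beta L\ln(V+L).$$

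*Proof.* Put $\ell=\ln(B/s)\ge0$, so that $\ell(0)=\ln L$. Between offers, $\ell'=-b\mu/L$. At time $t_k$, the function $\ell$ jumps by
$$-\ln(1-\alpha_k\Delta_k/L)\le\alpha_k\Delta_k/(L-1).$$
Integration by parts gives $-\int h\,d\ell\le\ln L+\beta\int\ell\,dt$. Hence
$$b\int_0^1h\mu\,dt\le\frac L{L-1}\sum_kh(t_k)\alpha_k\Delta_k+L\ln L+\beta L\int_0^1\ell\,dt.\tag{3}$$

The sum in (3) is at most $V$. Since $b\mu=(L-1)B/s$, the case $\beta=0$ gives
$$\int_0^1\frac Bs\,dt\le\frac{LV}{(L-1)^2}+\frac{L\ln L}{L-1}\le V+L.$$
By Jensen's inequality, $\int_0^1\ell\,dt\le\ln(V+L)$. Substituting this in (3) proves the lemma. □

**Theorem 3.** *Consider either (i) any stream, or (ii) any population in which each type has at most one route besides staying home. Then PRM satisfies*
$$M\ge(1-2/L)\,\rho\,\mathrm{OPT}-2L\ln(\mathrm{OPT}+L).$$

*Proof.* Suppose a participant of type $\theta$ meets the state $(A,\mu)$. Let $g_\theta(A,\mu)$ be the expectation of $(1-\alpha)\Delta$ over her share and her report. Lemma 3 with $\pi(a)=m(a\mid A)/\mu$ shows that, for each of her routes $o$,
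$$g_\theta(A,\mu)\ge\max\{0,\ \gamma\,m(o\mid A)-\mu\,c(o)\}.\tag{4}$$

Let $\beta=(1-1/L)\gamma$ and $h(t)=e^{\beta(t-1)}$. We claim that
$$\mathbb E\sum_kh(t_k)(1-\alpha_k)\Delta_k\ \ge\ \int_0^1h(t)\,\mathbb E\big[\gamma(\mathrm{OPT}-F(t))-B\mu(t)\big]dt.\tag{5}$$
All terms are finite by Lemma 4.

*Case (i).* Participants arrive at rate $n$, with types independent of the current state. The left side of (5) therefore equals
$$\int_0^1h(t)\,n\,\mathbb E\,g_\theta(A(t),\mu(t))\,dt,$$
where $\theta$ is a fresh type. Apply (4) with the route $o$ of Lemma 2.

*Case (ii).* We prove (5) for fixed types, and averaging then gives it for random types. Let $a_k$ be the route of participant $k$. Draw in advance the report $\omega_k^*$ that she delivers if she travels. Run the planner on these same reports, and let $O$ be the set it hires. Let $S(t)$ be the set of participants who have travelled under PRM before time $t$.

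Let $(A^{-k}(t),\mu^{-k}(t))$ be the state of the run with $k$ deleted. This process is independent of $(t_k,\alpha_k,\omega_k^*)$, and $k$ meets its value at time $t_k$. Thus
$$\mathbb E\big[h(t_k)(1-\alpha_k)\Delta_k\big]=\int_0^1h(t)\,\mathbb E\,g_{\theta_k}\big(A^{-k}(t),\mu^{-k}(t)\big)\,dt.$$

If $k\notin S(t)$, the runs with and without $k$ are in the same state at time $t$. Since $O$ costs at most $B$, (4) gives
$$\sum_kg_{\theta_k}\big(A^{-k}(t),\mu^{-k}(t)\big)\ge\gamma\sum_{k\in O\setminus S(t)}m(a_k\mid A(t))-B\mu(t).$$

Neither the event $k\in O\setminus S(t)$ nor $A^{-k}(t)$ depends on $\omega_k^*$. In expectation we may therefore replace $m(a_k\mid A(t))$ by $f(\omega_k^*\mid A(t))$. By submodularity and monotonicity, the resulting sum is at least $f(\omega_k^*:k\in O)-F(t)$. This proves (5).

*Conclusion.* The left side of (5) is non-negative, so (5) remains true when its right side is multiplied by $1-1/L$. This turns $\gamma$ into $\beta$ and $B$ into $b$. By (2),
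$$M\ge(1-e^{-\beta})\,\mathrm{OPT}+\mathbb E\Big[\sum_kh(t_k)\alpha_k\Delta_k-b\int_0^1h\mu\,dt\Big].$$
By concavity, $1-e^{-\beta}\ge(1-1/L)\rho$. Lemma 4 and Jensen's inequality now give
$$\frac L{L-1}\,M\ge(1-1/L)\,\rho\,\mathrm{OPT}-L\ln L-L\ln(M+L).$$
If $M\ge\mathrm{OPT}$ there is nothing to prove. Otherwise, bound both logarithms by $\ln(\mathrm{OPT}+L)$ and use $(1-1/L)^2\ge1-2/L$. □

The coupling in case (ii) breaks down when a participant can travel by a route other than the planner's. For general populations we prove a smaller ratio.

**Theorem 4.** *For every population, PRM satisfies*
$$M\ge(1-5/L)\,\frac\gamma{1+\gamma}\,\mathrm{OPT}-L^4.$$

*Proof.* Use the notation of Lemma 2. Call $k$ *cheap* if $c_k\le B/L^4$. At most $L^4$ participants are not cheap. The process
$$R(t)=\frac1{1-t}\sum_{k\text{ cheap},\ t_k>t}c_k$$
is a martingale with $R(0)\le B$. Its variance at time $1-1/L$ is at most $L\sum_{k\text{ cheap}}c_k^2\le B^2/L^3$.

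Let $\tau$ be the smaller of $1-1/L$ and the first time at which $R$ exceeds $(1+1/L)B$. By Kolmogorov's maximal inequality, $\Pr[\tau<1-1/L]\le1/L$. Let $T$ be the set of cheap $k$ with $t_k\le\tau$. Each cheap participant lies in $T$ with probability at least $1-2/L$, so
$$\mathbb E\sum_{k\in T}v_k\ge(1-2/L)\,\mathrm{OPT}-L^4.$$

A participant who has not arrived by time $t$ arrives at rate $1/(1-t)$. Hence
$$\mathbb E\sum_{k\in T}\mu(t_k)c_k=\mathbb E\int_0^\tau\mu R\,dt\le(1+1/L)B\ \mathbb E\int_0^1\mu\,dt.$$

The type and share of $k$ are independent of the arrival times and of the state she meets. Apply (4) to each $k\in T$, with a route distributed as $o_k$ given her type. The number $m_k(A(t_k))$ is at least the value of $m_k$ at the multiset of all reports. Using (1) for that multiset, we obtain
$$\mathbb E\sum_k(1-\alpha_k)\Delta_k\ge\gamma\big((1-2/L)\mathrm{OPT}-L^4-M\big)-(1+1/L)B\ \mathbb E\int_0^1\mu\,dt.$$

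The left side is non-negative, so we may multiply the right side by $(L-1)/(L+1)\in[1-2/L,1]$. This turns $(1+1/L)B$ into $b$. Lemma 4 with $\beta=0$ then gives
$$\Big(1+\gamma+\frac1{L-1}\Big)M\ge\gamma(1-2/L)^2\,\mathrm{OPT}-\gamma L^4-L\ln L.$$
The coefficient of $M$ is at most $(1+\gamma)L/(L-1)$, and the theorem follows. □

### 3.5 Shared Reward Mechanism

PRM waits for each report, and its proof reaches $\rho$ only under the hypotheses of Theorem 3. SRM removes both restrictions, at the price of an equilibrium guarantee in place of dominant strategies.

The idea is to draw the order *after* the routes have been chosen. A participant's position then cannot influence anyone's route.

---
**Algorithm 2** SRM, with $h(t)=e^{\gamma(t-1)}$

1. Privately give each participant $k$ an independent random share $\alpha_k$.
2. Let all participants choose their routes and deliver their reports.
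3. Draw independent uniform times $t_k\in[0,1]$. Compute $w_k=h(t_k)\Delta_k$ and $Z=\sum_k\alpha_kw_k$.
4. For each $k$, let $Z_k$ be the value of $Z$ recomputed with $k$ deleted, keeping the other times.
5. Pay participant $k$ the amount $P_k=\alpha_kw_kr_k$, where $r_k=B/(L+Z_k)$.

---

Because $r_k$ does not involve participant $k$, her expected reward is exactly linear in her share and in the distribution of her report.

**Lemma 5.** *$|Z-Z_k|\le1$ for every $k$. Consequently SRM is budget-feasible.*

*Proof.* Deleting $k$ removes her term, which lies in $[0,1]$. It can only increase the other marginals $\Delta_j$. Their sum is $V-\Delta_k$ before the deletion and at most $V$ after it, so their total increase is at most $\Delta_k\le1$. Their weights $\alpha_jh(t_j)$ lie in $[0,1]$, which proves the first claim. It follows that $\sum_kP_k\le BZ/(L+Z-1)\le B$. □

Payments are non-negative and staying home is free, so every equilibrium is individually rational. An equilibrium exists, because there are finitely many actions, private information is independent, and payoffs are bounded and continuous in the shares [23].

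**Theorem 5.** *For every population, every Bayes–Nash equilibrium of SRM satisfies*
$$M\ge(1-3/L)\,\rho\,\mathrm{OPT}-2L\ln(\mathrm{OPT}+L).$$

*Proof.* *Step 1: incentives.* Let $A_{-k}(t)$ be $A(t)$ without the report of $k$. For a route $a$, define
$$\pi_k(a)=\int_0^1h(t)\,\mathbb E\big[r_k\,m(a\mid A_{-k}(t))\big]\,dt.$$
The variables $r_k$ and $A_{-k}(\cdot)$ depend only on the other participants. They are therefore independent of the type, share, time and report of $k$. Her expected utility from route $a$ is thus $\alpha_k\pi_k(a)-c(a)$.

Apply Lemma 3 to each of her types, with a route distributed as the planner's $o_k$ given that type. Summing over $k$ and using $\sum_kc_k\le B$,
$$\mathbb E\sum_kr_kw_k-\mathbb E\sum_kP_k\ \ge\ \gamma\int_0^1h(t)\,\mathbb E\sum_kr_k\,m_k(A_{-k}(t))\,dt-B.\tag{6}$$

*Step 2: the budget cancels.* Put
$$r=\frac B{L+Z+1},\qquad\kappa=\frac{L+1}{L-1}.$$
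Lemma 5 gives $r\le r_k\le\kappa r$. In particular,
$$\sum_kP_k\ge rZ=B-(L+1)r.$$
By submodularity and (1), in every realization,
$$\sum_kr_k\,m_k(A_{-k}(t))\ge r\sum_km_k(A(t))\ge r\,(\mathrm{OPT}-F(t)).$$

Substitute these bounds into (6). The two terms $B$ cancel, leaving
$$\mathbb E\Big[r\Big(\kappa\sum_kw_k+\gamma\int_0^1hF\,dt+L+1\Big)\Big]\ge\gamma\int_0^1h\,dt\cdot\mathrm{OPT}\cdot\mathbb Er.$$
Let $Q$ be the probability measure with density $r/\mathbb Er$. By (2) with $\beta=\gamma$,
$$\kappa\,\mathbb E_QV+L+1\ge\rho\,\mathrm{OPT}.\tag{7}$$

*Step 3: removing the weight.* Since $Z\le V$, Jensen's inequality gives $\mathbb Er\ge B/(L+M+1)$. Also $r\le B/(L+1)$. The density of $Q$ is therefore at most $1+M$.

We use the inequality of Boucheron, Lugosi and Massart [22]. Let $X\ge0$ be a function of independent variables. Suppose there are functions $X_k$, with $X_k$ not depending on the $k$-th variable, such that $0\le X-X_k\le1$ and $\sum_k(X-X_k)\le X$. Then, for $\lambda\ge0$,
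$$\ln\mathbb Ee^{\lambda(X-\mathbb EX)}\le(e^\lambda-\lambda-1)\,\mathbb EX.$$

In a Bayes–Nash equilibrium the reports are independent. By Definition 1, the hypotheses hold for $X=V$, with $X_k$ the value of all reports except that of $k$. Take $\lambda=1/L$, so that $e^\lambda-\lambda-1\le1/L^2$. Jensen's inequality and the density bound give
$$\mathbb E_Q[V-M]\le L\ln\mathbb E_Q\,e^{(V-M)/L}\le L\ln(1+M)+M/L.$$

Combining this with (7),
$$M\ge\frac{L(L-1)}{(L+1)^2}\,\rho\,\mathrm{OPT}-L\ln(1+M)-(L+1).$$
The fraction is at least $1-3/L$. We may assume $M\le\mathrm{OPT}$, and $L+1\le L\ln L$ for $L\ge4$. The theorem follows. □

For $0<\varepsilon\le1/2$, take $L=\lceil3/\varepsilon\rceil$. Theorems 3 and 5 then give $M\ge(\rho-\varepsilon)\mathrm{OPT}$ as soon as $\mathrm{OPT}\ge C\varepsilon^{-2}\ln(1/\varepsilon)$, for an absolute constant $C$. This threshold does not depend on the number of participants, routes or tasks. Together with Theorem 1, this proves the tightness claims of Section 1.

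### 3.6 Parallel Implementation

All $O(n^2)$ value queries of SRM are determined once the reports and times are known. They can be made in one parallel round, with one job per payment. We do not claim that participants can compute an equilibrium of SRM in polynomial time.

PRM needs one new value query per report, and a participant only has to compare the expected utilities of her routes. Its shares need only $O(\log L)$ bits. Indeed, round $\alpha$ up to a multiple of $1/(3L)$. This cannot decrease $\pi(a_\alpha)$, and it preserves at least a fraction $1-1/L$ of $1-\alpha$. The proofs of Theorems 3 and 4 already give up that factor.

## 4 COMPARISON WITH EXISTING WORK

Table 1 lists proved large-market guarantees for coverage or monotone submodular values.

TABLE 1: Large-market guarantees.

| Mechanism | Private information | Hidden route choice | Solution concept | Ratio |
|---|---|---|---|---|
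| IncentMe [1] | cost | no | dominant | 0.21 |
| Jalaly and Tardos [5] | cost | no | dominant | 0.387 |
| Anari et al. [4], exponential time | cost | no | dominant | 0.5 |
| Anagnostides et al. [9] | cost | no | equilibrium | 0.5 |
| PRM, one route each | cost and mobility | travel or not | dominant | 0.468 |
| PRM, any population | costs and mobility | yes | dominant | 0.387 |
| PRM, stream | costs and mobility | yes | dominant | 0.468, tight in polynomial time unless NP = RP |
| SRM, any population | costs and mobility | yes | equilibrium | 0.468, tight for simultaneous trips |

The models behind these rows differ. The first four give each participant a single action, so Theorem 1 does not apply to them. Our benchmark is adaptive, and hence stronger. On the other hand, our large-market condition bounds the *realized* value of a report, whereas [1] bounds its expectation. PRM also uses feedback between offers, which the earlier auctions do not need.

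## 5 RELATED WORK

Budget-feasible mechanisms were introduced by Singer [2] and improved by Chen, Gravin and Lu [3]. Anari, Goel and Nikzad [4] showed that $1-1/e$ is the optimal large-market ratio for additive values. Jalaly and Tardos [5] obtained $1/2.58$ in polynomial time for submodular values. Singla and Krause [6] treated uncertain sensing profiles with known distributions. Charalampopoulos, Fotakis and Tolias [7] gave online posted prices with an adaptive scale. Neogi, Pashkovich and Swamy [8] studied sellers with several items. In these works the buyer knows what a hired seller delivers, at least in distribution.

Private success probabilities were studied by Porter et al. [10] and, for crowdsensing, by Zheng et al. [11], with welfare or cost objectives. Guruganesh, Schneider and Wang [12] combine private types and hidden actions for a single agent. Budget-feasible contracts [13] have hidden actions and known costs. Feldman et al. [14] study sequential contracts under a budget when agents may fail.

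The work closest to SRM is that of Anagnostides et al. [9], who share a budget according to marginal contributions. They obtain ratio $1/2$ in large markets with observed binary actions. For combinatorial actions they prove logarithmic bounds, without a large-market assumption. To our knowledge, no earlier work determines an optimal ratio with private outcome distributions, hidden actions and a hard budget.

Several of our ingredients are known.

- The random share is the allocation rule of [4] written as a price. It is related to minimax-regret pricing [17] and to randomized linear contracts [18]. Lemma 1 is the lower-bound argument of [4].
- Case (i) of Theorem 3 follows the i.i.d. greedy analysis of [16]. The wallet is a form of budget pacing [21].
- The exponential weights of SRM come from non-oblivious local search [19]. They are akin to Gairing's sharing rule for covering games [26].
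- Greedy selection with a $\gamma$-approximate oracle is known to give $1-e^{-\gamma}$ [20]. In our mechanisms the self-interested participants act as that oracle.
- Parts (b) and (c) of Theorem 1 combine Lemma 1 with instances of the kind used for adaptivity gaps [24] and for gaps due to private action sets [25].

## 6 CONCLUSIONS

We studied large crowdsensing markets in which participants know and control their own mobility. Paying a random share of the realized marginal value achieves the ratio $1-e^{-(1-1/e)}$. It does so in dominant strategies for Poisson streams, and at every Bayes–Nash equilibrium for populations with simultaneous trips. The first guarantee is optimal in polynomial time unless NP = RP. The second is optimal among all simultaneous mechanisms.

Two questions remain open. For arbitrary populations with several routes per participant, our dominant-strategy ratio is $0.387$, and we do not know whether $\rho$ can be reached. Our proofs also need independent trip outcomes, so they do not cover a traffic shock that affects many participants at once.
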